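\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}

\def\RR{\mathbb{R}}
\def\ZZ{\mathbb{Z}}
\def\FF{\mathbb{F}}
\def\KK{\mathbb{K}}
\def\cP{{\cal P}}
\def\cQ{{\cal Q}}
\def\cR{{\cal R}}
\def\cK{{\cal K}}
\def\cH{{\cal H}}
\def\cG{{\cal G}}
\def\cM{{\cal M}}
\def\cN{{\cal N}}
\numberwithin{equation}{section}

\DeclareMathOperator{\Det}{Det}
\newcommand{\ncNewton}{\mathop{\mbox{\rm nc-Newton}}}
\DeclareMathOperator{\PM}{PM}
\DeclareMathOperator{\xc}{xc}
\DeclareMathOperator{\nxc}{nxc}
\DeclareMathOperator{\ww}{ww}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Sh}{Sh}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lem}[Thm]{Lemma}

\title{Exponential lower bounds for formulating matching
by the degree of Dieudonn\'e determinants}
\author{Claude}
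\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The degree of the Dieudonn\'e determinant of
\[
A[c]=\sum_{k=1}^m A_kx_kt^{c_k},
\]
where the $x_k$ are noncommutative variables, can be computed in strongly
polynomial time, and it is the optimal value of a linear program over the
nc-Newton polytope of $A$. We prove that this framework cannot express weighted
nonbipartite matching efficiently. Over any field, a symbolic matrix whose
nc-Newton polytope has the perfect matching polytope of $K_n$ as an affine image
must have size $2^{\Omega(n)}$, and this is tight. For planar graphs, whose
perfect matching polytopes have linear programs of polynomial size, we obtain the
nearly tight bound $2^{\Omega(\sqrt n/\log^2 n)}$. We also show that size
$2^{\Omega(\sqrt n)}$ is necessary for $K_n$ even if Dieudonn\'e determinants and
linear programs may be nested, as steps of a dynamic program.
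The proofs rest on a structure theorem for all nc-Newton polytopes:
edge directions are traced by walks of elementary exchanges, and the walks
belonging to a face occupy only polynomially many translates of its affine hull.
\end{abstract}
Keywords: Edmonds' problem, Dieudonn\'e determinant, nc-Newton polytope,
matching polytope, extension complexity, monotone expander.

\section{Introduction}
In {\em Edmonds' problem}~\cite{Edmonds67} one is given $N\times N$ matrices
$A_1,\ldots,A_m$ over a field $\KK$, and has to find the rank of the symbolic
matrix
\begin{equation}\label{eqn:A}
A=\sum_{k=1}^m A_kx_k .
\end{equation}
Its model cases are bipartite and nonbipartite matching.
If the variables do not commute, the problem can be solved in deterministic
polynomial time~\cite{GGOW,HamadaHirai,IQS}.
Hirai~\cite{Hirai19} gave a weighted form of the noncommutative problem.
For a cost vector $c\in\ZZ^m$, it asks for the degree in $t$ of the
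Dieudonn\'e determinant of $A[c]:=\sum_kA_kx_kt^{c_k}$.
Hirai and Ikeda identified this degree with the support function of a polytope,
the {\em nc-Newton polytope}.

\begin{Thm}[\cite{HiraiIkeda}]\label{thm:HI}
Let $A$ have noncommutative rank $N$. There is an integral polytope
$\ncNewton A\subseteq\{u\in\RR^m_{\ge0}\mid\sum_ku_k=N\}$ such that
\begin{equation}\label{eqn:support}
\deg\Det A[c]=\max\{c^\top u\mid u\in\ncNewton A\}\qquad(c\in\ZZ^m).
\end{equation}
This value is computable in strongly polynomial time, with unit cost for
operations in $\KK$.
\end{Thm}

We use (\ref{eqn:support}) to define $\deg\Det A[c]$ for real $c$.
The theorem covers weighted bipartite matching, weighted linear matroid
intersection, $2\times2$-partitioned matrices, and weighted fractional linear
matroid matching~\cite{Hirai19,HiraiIkeda,HIOS}.
Nonbipartite matching is missing from this list.
Let $\PM(G)$ be the perfect matching polytope of a graph $G$.
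The ordinary determinant of the Tutte matrix of $G$ has Newton polytope
$2\PM(G)$, but its Dieudonn\'e determinant sees only fractional
matchings~\cite{OkiSoma,HIOS}.

The failure of the Tutte matrix does not settle the matter, since another matrix
with more rows and auxiliary variables might succeed. Hirai and
Ikeda~\cite{HiraiIkeda} expressed the hope that their results would help to
simplify the weighted linear matroid matching algorithm of Iwata and
Kobayashi~\cite{IwataKobayashi}, and such a matrix would be the most direct way
to do so. They also proposed to study the polyhedral combinatorics of nc-Newton
polytopes. We are thus led to ask which polytopes the framework can express.

Define the {\em nc-extension complexity} $\nxc(\cP)$ of a polytope $\cP$ as the
minimum of $N+m$ over all matrices (\ref{eqn:A}) over $\KK$ such that $\cP$ is an
affine image of $\ncNewton A$. Equivalently, we require
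\begin{equation}\label{eqn:reduction}
\max\{w^\top z\mid z\in\cP\}=\deg\Det A[c(w)]\quad\mbox{for all $w$},
\end{equation}
where $w\mapsto c(w)$ is a real linear map. No restriction is placed on the
ranks or the entries of the $A_k$, or on the coefficients of this map.
Our main result is the following. All implied constants in this paper are
independent of $\KK$.

\begin{Thm}\label{thm:main}
Over every field, $\nxc(\PM(K_n))=2^{\Theta(n)}$ for even $n$.
The lower bound already holds for some $n$-vertex graphs of maximum degree $5$.
\end{Thm}

Rothvoss~\cite{Rothvoss} proved the corresponding statement for linear programs.
His theorem does not imply ours, since nc-Newton polytopes may have exponentially
many facets. The obstruction is also of a different kind, because it is present
in planar graphs, where $\PM(G)$ has a linear extended formulation of polynomial
size~\cite{Barahona}.

\begin{Thm}\label{thm:planar}
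Over every field, the maximum of $\nxc(\PM(G))$ over planar graphs $G$ with an
even number $n$ of vertices lies between $2^{\Omega(\sqrt n/\log^2n)}$ and
$2^{O(\sqrt n)}$. In a minor-closed class of graphs, $\nxc(\PM(G))$ is
polynomially bounded if and only if the class has bounded treewidth.
\end{Thm}

One might try to escape these bounds by using many determinants, and by combining
them with linear programs. A {\em monotone program} is a sequence of functions
$f_1,\ldots,f_\ell$ of $w$, each of which is a linear form or a step
\begin{equation}\label{eqn:step}
f_g(w)=\max\Bigl\{\sum_{k=1}^m u_kf_{g_k}(w)\Bigm| u\in\cQ_g\Bigr\}
\qquad(g_1,\ldots,g_m<g).
\end{equation}
Here the nonempty polytope $\cQ_g\subseteq\RR^m_{\ge0}$ is either the nc-Newton
polytope of an $N\times N$ matrix or an affine image of a polytope with $N$
facets, and $N,m$ may depend on $g$. A step costs $N+m$ and a linear form costs
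$1$. The {\em size} of the program is its total cost, and its output is $f_\ell$.
The operations $\max$ and $+$ are steps of constant cost, so the model includes
pure dynamic programming.

\begin{Thm}\label{thm:program}
Over every field, a monotone program that outputs the maximum weight of a perfect
matching of $K_n$ for all real edge weights has size $2^{\Omega(\sqrt n)}$.
\end{Thm}

For a general $A$ we have neither an exchange graph nor a usable list of facets
of $\ncNewton A$. Instead we work with a new parameter of polytopes, the {\em
walk-width}. We prove that it is at most $(N+m)^4$ for every nc-Newton polytope.
The proof studies the algebra generated by the coefficients of a blow-up of $A$
multiplied by those of its adjugate. The duality theorem for $\deg\Det$ forces
many products in this algebra to be nilpotent. We then prove that matching
polytopes have exponential walk-width, using graphs in which an alternating cycle
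can pass through many edges in either direction.

\paragraph{Related work.}
Hirai~\cite{Hirai26} recently studied the hierarchy of polytopes given by the
blow-ups of a fixed matrix, and bounded its integrality gap. We allow the matrix
to be replaced by any other one. Makam and Wigderson~\cite{MakamWigderson} proved
that the variety of commutatively singular tuples is not a null cone. This is a
different obstruction, and it does not concern reductions to larger matrices.

The closest lower bounds are for classes of linear programs. Besides
\cite{Rothvoss}, Fiorini and Pashkovich~\cite{FioriniPashkovich} treated
uncapacitated flow formulations, and Grochow~\cite{Grochow} used Newton polytopes
to deduce from \cite{Rothvoss} that the perfect matching polynomial is not a small
monotone projection of the permanent. Programs using only $\max$ and $+$ were
treated by Jerrum and Snir~\cite{JerrumSnir}, and with scalar multiplications by
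Hertrich and Stargalla~\cite{HertrichStargalla}. Our proof of
Theorem~\ref{thm:main} uses only the cone of $\PM(G)$ at one vertex. For linear
programs such cones are easy, by Ventura and Eisenbrand~\cite{VenturaEisenbrand}.

We adapt three known ideas. Lemma~\ref{lem:cosets} is a relative of Nisan's rank
argument for noncommutative branching programs~\cite{Nisan}.
Lemma~\ref{lem:list} is a many-valued form of a disambiguation theorem of Alon,
Hanneke, Holzman, and Moran~\cite{AHHM}. Section~\ref{sec:program} starts from
parse trees, as in \cite{JerrumSnir}.

\paragraph{Organization.}
Section~\ref{sec:pre} collects the known results that we need and defines the
walk-width. Section~\ref{sec:walk} bounds the walk-width of nc-Newton polytopes.
Section~\ref{sec:matching} proves Theorems~\ref{thm:main} and~\ref{thm:planar},
and Section~\ref{sec:program} proves Theorem~\ref{thm:program}.

\section{Preliminaries}\label{sec:pre}
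We write $[n]=\{1,\ldots,n\}$, $e_k$ for unit vectors, and $\chi_X$ for the
incidence vector of a set $X$. Logarithms are to base $2$. For a polyhedron $F$,
let $\lin F$ be the linear space parallel to its affine hull.

\subsection{The degree of Dieudonn\'e determinant}
We always assume that $A$ has noncommutative rank $N$. Call a matrix of rational
functions of $t$ {\em proper} if all its entries have degree at most $0$.
Evaluation at $t=\infty$ is a ring homomorphism on proper matrices, and commutes
with determinants, adjugates, and characteristic polynomials.
Besides (\ref{eqn:support}), we use only the following two facts.

\begin{Thm}[\cite{Hirai19}]\label{thm:dual}
For each $c\in\ZZ^m$ there are $P,Q\in GL_N(\KK(t))$ such that all
$t^{c_k}PA_kQ$ are proper and $-\deg\det P-\deg\det Q=\deg\Det A[c]$.
\end{Thm}

\begin{Thm}[\cite{HiraiIkeda}, based on \cite{DerksenMakam}]\label{thm:blowup}
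Let $X_1,\ldots,X_m$ be $d\times d$ matrices of distinct commuting
indeterminates, where $d\ge\max(N-1,1)$. For each $c\in\ZZ^m$,
\[
\deg\det\sum_k(A_k\otimes X_k)\,t^{c_k}=d\,\deg\Det A[c].
\]
\end{Thm}

\subsection{Perfect matching polytope}
By Edmonds' theorem~\cite{Edmonds65}, $\PM(G)$ is described by $z\ge0$, the degree
equations $z(\delta(v))=1$, and the inequalities $z(\delta(U))\ge1$ for odd vertex
sets $U$. Also, a perfect matching $M$ is the only optimal point for the weight
$\chi_M$. Hence for $\cP=\PM(G)$, if (\ref{eqn:reduction}) holds for all
$\{0,\pm1\}$-vectors $w$, then it holds for all $w$. So large weights play no role
in Theorems~\ref{thm:main} and~\ref{thm:planar}.

The {\em extension complexity} $\xc(\cP)$ is the least number of facets of a
polytope having $\cP$ as an affine image. It does not increase when passing to
faces or affine images, and is subadditive under intersection. The convex hull of
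polytopes $\cP_i$ has extension complexity at most
$\sum_i(\xc(\cP_i)+1)$~\cite{Balas}. The next theorem is needed only in
Section~\ref{sec:program}.

\begin{Thm}[\cite{Rothvoss}]\label{thm:Rothvoss}
$\xc(\PM(K_n))\ge2^{\Omega(n)}$ for even $n$.
\end{Thm}

\subsection{Walk-width}
A {\em walk} is a finite sequence of vectors $p_0,p_1,\ldots,p_j$, and its {\em
steps} are the differences $p_i-p_{i-1}$. Let $\cK$ be a pointed polyhedral cone.
A {\em walk system} for $\cK$ assigns to each extreme ray a walk from $0$ to a
nonzero point of that ray. The walks may leave $\cK$. The {\em walk-width}
$\ww(\cK)$ is the least integer $\omega\ge2$ for which some walk system satisfies:
\begin{itemize}
\item[(W1)] Altogether, the walks have at most $\omega$ distinct steps.
\item[(W2)] For every face $F$ of $\cK$, the points of the walks assigned to the
rays in $F$ lie in at most $\omega$ cosets of $\lin F$.
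\end{itemize}
For a polytope $\cP$, let $\ww(\cP)$ be the maximum of $\ww(\cone(\cP-v))$ over
its vertices $v$.

As an example, consider the cone of nonnegative circulations in a digraph, and
build each directed cycle arc by arc. The steps are unit vectors, and the coset in
(W2) of a path is determined by its two ends. So this cone has polynomial
walk-width.

\begin{Lem}\label{lem:monotone}
The walk-width does not increase when a cone is replaced by a face or by a pointed
linear image, or when a polytope is replaced by a face or by an affine image.
\end{Lem}
\begin{proof}
For faces, restrict the walk system. Let $\cK'=\phi(\cK)$ be pointed. Every
extreme ray of $\cK'$ is the image of an extreme ray of $\cK$; assign to it the
image of the walk of that ray. For a face $F'$ of $\cK'$, the set
$F=\cK\cap\phi^{-1}(F')$ is a face of $\cK$ with $\phi(\lin F)\subseteq\lin F'$.
Thus (W1) and (W2) are preserved. Finally, a vertex of an affine image of a
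polytope is the image of a vertex, and the cone at the former is a linear image of
the cone at the latter.
\end{proof}

\subsection{Extending partial functions}
Let $\tau_q(D)$ be the number of sequences of $q$ positive integers with product
at most $D$. For real $\theta\ge2$ we have
$\tau_q(D)\le D^\theta(\sum_{j\ge1}j^{-\theta})^q\le
D^\theta(1+3\cdot2^{-\theta})^q$. Hence
\begin{equation}\label{eqn:tau}
\log\tau_q(D)\le\theta\log D+5q\,2^{-\theta}.
\end{equation}

\begin{Lem}\label{lem:list}
Let $\cH$ be a nonempty finite family of partial functions from $[q]$ to $\RR$.
Suppose that, for every $T\subseteq[q]$, the members defined on all of $T$ have at
most $D$ distinct restrictions to $T$. Then there is a set $\Psi\subseteq\RR^q$ of
at most $\tau_q(\tau_q(D))$ vectors such that every member of $\cH$ extends to a
vector in $\Psi$.
\end{Lem}
We prove this lemma in the appendix.

\section{Walks in nc-Newton polytopes}\label{sec:walk}
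This section is devoted to the following structure theorem.

\begin{Thm}\label{thm:walk}
The cone of $\ncNewton A$ at any vertex has a walk system whose steps are of the
form $e_k-e_l$ and which satisfies {\rm (W2)} with $N^4$ cosets. Consequently,
$\ww(\cP)\le\nxc(\cP)^4$ for every polytope $\cP$.
\end{Thm}

The second statement follows from the first and Lemma~\ref{lem:monotone}.

\subsection{The adjugate of a blow-up}
Take $d=N$ in Theorem~\ref{thm:blowup}. Let $\FF$ be the algebraic closure of the
field generated over $\KK$ by the entries of the $X_k$. Then $B_k:=A_k\otimes X_k$
is a matrix over $\FF$ of order $r:=N^2$. With new commuting variables
$y_1,\ldots,y_m$, put
\[
B(y)=\sum_kB_ky_k,\qquad
\det B(y)=\sum_\mu f_\mu y^\mu,\qquad
\mathop{\rm adj}B(y)=\sum_\lambda G_\lambda y^\lambda .
\]
The coefficient $f_\mu$ is homogeneous of degree $\mu_k$ in the entries of $X_k$.
So no cancellation occurs when $y_k$ is replaced by $t^{c_k}$. By
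Theorem~\ref{thm:blowup}, the Newton polytope of $\det B(y)$ is
\[
\Pi:=N\cdot\ncNewton A .
\]
For a face $F$ of $\Pi$, put $f_F(y):=\sum_{\mu\in F}f_\mu y^\mu$.

A {\em letter} is a pair $a=(k,\lambda)$ with $k\in[m]$ and $G_\lambda\neq0$.
Its {\em weight} is $\mu(a):=e_k+\lambda$ and its matrix is $T_a:=B_kG_\lambda$.
For a word $w$ in the letters, let $|w|$ be its length, $\mu(w)$ the sum of the
weights, and $T_w$ the product of the matrices. A nonempty word $w$ is called
{\em $F$-tight} if $T_w$ is not nilpotent and $\mu(w)/|w|\in F$. A letter is
{\em $F$-active} if it occurs in an $F$-tight word. Clearly,
\begin{equation}\label{eqn:nested}
\mbox{if $F'\subseteq F$, then every $F'$-active letter is $F$-active.}
\end{equation}
These notions do not refer to a dual solution. The next lemma shows that a dual
solution detects them.

\begin{Lem}\label{lem:leading}
For every nonempty face $F$ of $\Pi$ there are $r\times r$ matrices
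$\bar B_k,\bar G_\lambda$ over $\FF$ with the following properties, where
$\bar B(y):=\sum_k\bar B_ky_k$ and $\bar T_{(k,\lambda)}:=\bar B_k\bar G_\lambda$.
\begin{itemize}
\item[{\rm (1)}] $\det\bar B(y)=f_F(y)$ and
$\sum_a\bar T_a\,y^{\mu(a)}=f_F(y)I$.
\item[{\rm (2)}] A nonempty word $w$ is $F$-tight if and only if the product
$\bar T_w$ is not nilpotent.
\end{itemize}
\end{Lem}
\begin{proof}
First let $c\in\ZZ^m$ be arbitrary, and put $h:=\max_{\mu\in\Pi}c^\top\mu$.
Tensoring the matrices of Theorem~\ref{thm:dual} with the identity, we obtain
$P,Q\in GL_r(\FF(t))$ such that all $t^{c_k}PB_kQ$ are proper and
$\det P\det Q$ has degree $-h$. After multiplying a row of $P$ by a rational
function of degree $0$, we have $\det P\det Q=t^{-h}$. The matrix
$\sum_kt^{c_k}PB_kQ\,y_k$ then has determinant and adjugate
\[
\sum_\mu t^{c^\top\mu-h}f_\mu y^\mu
\qquad\mbox{and}\qquad
\sum_\lambda t^{c^\top\lambda-h}Q^{-1}G_\lambda P^{-1}y^\lambda .
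\]
In particular, all $t^{c^\top\lambda-h}Q^{-1}G_\lambda P^{-1}$ are proper.
Let $\bar B_k$ and $\bar G_\lambda$ be the values at $t=\infty$ of $t^{c_k}PB_kQ$
and $t^{c^\top\lambda-h}Q^{-1}G_\lambda P^{-1}$.
For a word $w$, the matrix
\[
t^{\kappa}PT_wP^{-1},\qquad\mbox{where }\kappa:=c^\top\mu(w)-|w|h,
\]
is proper and has value $\bar T_w$ at infinity. If the characteristic polynomial
of $T_w$ is $\sum_i\alpha_iz^{r-i}$, then that of this matrix is
$\sum_i\alpha_it^{i\kappa}z^{r-i}$, where $\alpha_i\in\FF$. Therefore
$\kappa\le0$ whenever $T_w$ is not nilpotent. Moreover, $\bar T_w$ is not
nilpotent exactly when $T_w$ is not nilpotent and $\kappa=0$.

The first conclusion holds for all $c$. Thus $\mu(w)/|w|\in\Pi$ whenever $T_w$ is
not nilpotent. Now choose $c$ whose set of maximizers in $\Pi$ is $F$. The second
conclusion becomes (2). Evaluating the determinant and the adjugate at infinity
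gives (1).
\end{proof}

\subsection{Active letters}
Fix a face $F$ and matrices as in Lemma~\ref{lem:leading}. Take a composition
series of $\FF^r$ under the matrices $\bar T_a$. In an adapted basis they are block
upper triangular. Let $\rho_i(w)$ be the $i$-th diagonal block of $\bar T_w$, and
let $r_i$ be its order. By Burnside's theorem, the matrices $\rho_i(w)$, with the
empty word included, span all $r_i\times r_i$ matrices. Hence, if
$\rho_i(a)\neq0$, there is a word $w$ with $\tr\rho_i(aw)\neq0$, and then $aw$ is
$F$-tight. Conversely, if all diagonal blocks of $\bar T_a$ vanish, then every
product containing $\bar T_a$ is nilpotent. We have shown:
\begin{equation}\label{eqn:active}
\mbox{a letter $a$ is $F$-active if and only if $\rho_i(a)\neq0$ for some $i$.}
\end{equation}

\begin{Lem}\label{lem:cosets}
The weights of the $F$-active letters lie in at most $r^2$ cosets of $\lin F$.
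\end{Lem}
\begin{proof}
Fix $i$. Let $a_1,\ldots,a_K$ be letters with $\rho_i(a_j)\neq0$ whose weights lie
in distinct cosets. Choose words $w_j$ with $\tr\rho_i(a_jw_j)\neq0$.
If $\tr\rho_i(a_lw_j)\neq0$, then $a_lw_j$ and $a_jw_j$ are $F$-tight words of the
same length. This gives $\mu(a_l)-\mu(a_j)\in\lin F$, so $l=j$. Thus the matrices
$\rho_i(a_j)$ are linearly independent, and $K\le r_i^2$. Now use
(\ref{eqn:active}) and $\sum_ir_i^2\le r^2$.
\end{proof}

\begin{Lem}\label{lem:connect}
Let $F$ be an edge of $\Pi$ with an end $\mu_0$. There is a walk from $\mu_0$ to
another point of $F$ whose points are weights of $F$-active letters and whose
steps are of the form $e_k-e_l$.
\end{Lem}
\begin{proof}
Form a bipartite graph on two copies of $\ZZ^m$. For each $F$-active letter
$(k,\lambda)$, join $\lambda$ on the left to $\lambda+e_k$ on the right.
Let $U$ and $V$ be the left and right parts of the component of the right node
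$\mu_0$. It suffices to show that $V\cap F\neq\{\mu_0\}$, since the right nodes of
a path then form the required walk.

Write $\equiv$ for equality modulo strictly block upper triangular matrices over
$\FF[y]$. By (\ref{eqn:active}), $\bar T_a\equiv0$ if $a$ is not $F$-active. For an
$F$-active letter $a=(k,\lambda)$, the conditions $\lambda\in U$ and $\mu(a)\in V$
are equivalent. With Lemma~\ref{lem:leading}~(1), this gives
\[
\bar B(y)\sum_{\lambda\in U}\bar G_\lambda y^\lambda
\ \equiv\sum_{a:\,\mu(a)\in V}\bar T_a\,y^{\mu(a)}
\ =\ \Bigl(\sum_{\mu\in V\cap F}f_\mu y^\mu\Bigr)I .
\]
Suppose that $V\cap F=\{\mu_0\}$. Taking determinants, we see that $f_F(y)$
divides the nonzero monomial $(f_{\mu_0}y^{\mu_0})^r$. This is impossible, because
both ends of $F$ are exponents of $f_F(y)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:walk}]
The polytopes $\Pi$ and $\ncNewton A$ have the same cones at corresponding
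vertices. Fix a vertex $\mu_0$ of $\Pi$. For each edge at $\mu_0$, take the walk of
Lemma~\ref{lem:connect} and translate it by $-\mu_0$. Condition (W2) with
$r^2=N^4$ cosets follows from (\ref{eqn:nested}) and Lemma~\ref{lem:cosets}.
\end{proof}

\section{Lower bounds for matching polytopes}\label{sec:matching}
In this section we construct graphs whose perfect matching polytopes have large
walk-width.

\subsection{Graphs from chord diagrams}\label{subsec:graph}
A {\em $b$-page diagram} $H$ of length $L\ge4$ consists of the cycle on
$\ZZ_L=\ZZ/L\ZZ$ and a set of {\em chords}. The chords are disjoint pairs of
nonconsecutive indices. They are divided into pages $1,\ldots,b$, and two chords
on the same page do not cross. Let $\beta(H)$ be the minimum number of edges
(cycle edges and chords) leaving a set $S\subseteq\ZZ_L$ with
$L/3\le|S|\le2L/3$.

We construct a graph $G(H)$ in two stages. For $j\in\ZZ_{2L}$ and $a\in\{0,1\}$,
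take an edge with ends $(j,a)^-$ and $(j,a)^+$. It is called the {\em gate} $(j,a)$,
in {\em layer} $j$ and {\em lane} $a$. For $i\in\ZZ_L$ and $0\le a\le a'\le1$, add
the edges
\[
(2i,a)^+\,(2i+1,a')^-\qquad\mbox{and}\qquad(2i+1,a')^+\,(2i+2,a)^- ,
\]
which are called {\em links}. We call the resulting graph the {\em ring}.
Define the lane of a chord to be its page number modulo $2$. In the second stage,
for each chord $ij$ with lane $a$, glue two gates in opposite directions:
\begin{equation}\label{eqn:glue}
(2i,a)^+=(2j,a)^-,\qquad(2i,a)^-=(2j,a)^+ .
\end{equation}
They become one gate $\gamma_{ij}$, which belongs to both layers. Denote the other
gates of layers $2i$ and $2j$ by $\gamma_i$ and $\gamma_j$.

The graph $G(H)$ has at most $8L$ vertices and maximum degree at most $5$. Its
gates form a perfect matching $M$, and its set $E$ of links has $6L$ elements.
If $b\le2$, then $G(H)$ is planar. Indeed, the ring can be drawn in an annulus on
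the sphere whose boundary circles are the two lanes. Each page is a noncrossing
pairing of edges on one circle, and the gluings (\ref{eqn:glue}) can be carried out
inside the disk bounded by that circle.

Let $\cK(H)\subseteq\RR^E_{\ge0}$ be the cone generated by $\chi_{M'\setminus M}$
for all perfect matchings $M'$ of $G(H)$. It is a coordinate projection of the cone
of $\PM(G(H))$ at $\chi_M$. For $z\in\RR^E$ and a vertex $v$, let $z(v)$ be the sum
of $z$ over the links at $v$. We say that $z$ is {\em balanced} at a gate $vv'$ if
$z(v)=z(v')$. Points of $\cK(H)$ are balanced at every gate.

A {\em configuration} is a vector $x\in\{0,1\}^{\ZZ_L}$ such that no chord $ij$
with lane $a$ has $x_i=x_j=a$. The gates
\[
(2i,x_i),\quad(2i+1,\max(x_i,x_{i+1}))\qquad(i\in\ZZ_L)
\]
are then distinct, and lie in this order on an $M$-alternating cycle. We say that
$x$ {\em visits} them, and let $C_x$ be the set of links of this cycle. A balanced
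vector supported on $C_x$ is constant on $C_x$. Hence $\chi_{C_x}$ spans an extreme
ray of $\cK(H)$.

The following is our main combinatorial estimate. Subcones are allowed for the
sake of Section~\ref{sec:program}.

\begin{Prop}\label{prop:lower}
Let $H$ be a $b$-page diagram of length $L$, and put $\beta=\beta(H)$. Let
$\cK\subseteq\cK(H)$ be a polyhedral cone that contains $\chi_{C_x}$ for at least
half of all configurations $x$. Then
\[
\log\ww(\cK)\ge\frac{c_b\,\beta}{\log^2(4L/\beta)},
\]
where $c_b>0$ depends only on $b$.
\end{Prop}
We postpone its proof to Section~\ref{subsec:proof}.

\subsection{Expanders and grids}\label{subsec:expander}
Let $H_0$ be a simple graph on $\ZZ_\nu$ of maximum degree $\Delta$, whose edges
are divided into $b$ noncrossing classes. Suppose that at least $\beta_0$ edges
leave every vertex set of size between $\nu/4$ and $3\nu/4$. Replace each vertex by
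a block of $\Delta$ consecutive indices, and each edge between nonconsecutive
vertices by a chord between their blocks. In the block of $v$, give the chords
toward $v+2,v+3,\ldots$ distinct ends, from the last index backward. This creates
no new crossing, so we obtain a $b$-page diagram $H$ of length $\Delta\nu$. It
satisfies
\begin{equation}\label{eqn:beta}
\beta(H)\ge\min\{\nu/12,\ \beta_0/(3\Delta+1)\}.
\end{equation}
To see this, suppose that $j\le\nu/12$ edges leave a set $S$ as in the definition
of $\beta(H)$. At most $j$ blocks are split by $S$. Adding them to $S$ gives a union
of between $\nu/3$ and $3\nu/4$ blocks, left by at most $(3\Delta+1)j$ edges.

For Theorem~\ref{thm:main} we use monotone expanders. It is well known that they
give expanders with a bounded number of pages~\cite{DvirWigderson}.

\begin{Thm}[\cite{BourgainYehudayoff}]\label{thm:BY}
There are constants $d$ and $\varepsilon>0$ such that, for all sufficiently large
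$k$, there are strictly increasing partial maps $\phi_1,\ldots,\phi_d$ from $[k]$
to $[k]$ with $|\bigcup_i\phi_i(X)|\ge(1+\varepsilon)|X|$ for all
$X\subseteq[k]$ with $|X|\le k/2$.
\end{Thm}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:planar}]
Let $H_0$ be the bipartite graph on $[k]\sqcup[k]$ defined by
$\phi_1,\ldots,\phi_d$ and the identity map. List the left side in increasing order
and then the right side in decreasing order. Each map gives a noncrossing class.
Suppose that $j$ edges leave $X\sqcup X'$, where $k/2\le|X|+|X'|\le3k/2$. Passing
to the complement, we may assume $|X|\le k/2$. Then $|X'|\le|X|+j$ and
$(1+\varepsilon)|X|\le|X'|+j$. Thus $|X|\le2j/\varepsilon$, and $j=\Omega(k)$.
By (\ref{eqn:beta}) we obtain a diagram $H$ with $O(1)$ pages, $L=\Theta(k)$, and
$\beta(H)=\Omega(L)$. Lemma~\ref{lem:monotone} and Proposition~\ref{prop:lower}
give $\ww(\PM(G(H)))\ge2^{\Omega(L)}$. Choose $L=\Theta(n)$ with $8L\le n$, and add
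isolated edges to reach $n$ vertices. The resulting polytope is a face of
$\PM(K_n)$. Now Theorem~\ref{thm:walk} gives the lower bounds of
Theorem~\ref{thm:main}.

Next let $H_0$ be the $k\times k$ grid, for which $\beta_0=\Omega(k)$. List its
rows one after another, in alternating directions. The edges between two
consecutive rows are nested, so two pages suffice. Then $G(H)$ is planar,
$L=4k^2$, and $\beta(H)=\Omega(k)$. The same argument gives the lower bound
$2^{\Omega(\sqrt n/\log^2n)}$.

The upper bounds come from the usual dynamic program. If $G$ has pathwidth $p$, its
edges can be ordered so that each initial segment shares at most $p+1$ vertices
with the remaining edges. Process the edges in this order, recording which shared
vertices are already matched. Perfect matchings become source-sink paths in an
acyclic digraph with $O(2^pn^2)$ nodes and arcs. By splitting the inner nodes,
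these paths become the perfect matchings of a bipartite graph $G'$. Thus $\PM(G)$
is a linear image of $\PM(G')$, which is the nc-Newton polytope of
$\sum_{ij\in E(G')}e_ie_j^\top x_{ij}$~\cite{Hirai19}. Hence
$\nxc(\PM(G))=O(2^pn^2)$. We have $p\le n$ always, $p=O(\sqrt n)$ for planar
graphs, and $p=O(\log n)$ for bounded treewidth; see \cite{Bodlaender}. Finally, a
minor-closed class of unbounded treewidth contains all planar
graphs~\cite{RobertsonSeymour}.
\end{proof}

The polytope $\PM(G)$ is a face of the stable set polytope of the line graph of
$G$. Also, $\PM(K_n)$ is a projection of a face of the traveling salesman polytope
on $O(n)$ cities~\cite{Yannakakis}. By Lemma~\ref{lem:monotone}, the bound
$\nxc\ge2^{\Omega(n)}$ therefore holds for the traveling salesman polytope, and
for the stable set polytopes of some graphs of bounded degree.

\subsection{Proof of Proposition~\ref{prop:lower}}\label{subsec:proof}
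The idea is as follows. A walk of small width must build a typical cycle gradually,
and at every moment the part already built consists of few intervals. When about
half is built, many chords join the built part to the rest. For each such chord,
a tight odd set inequality reveals which end of the chord uses the shared gate.
This is more information than (W2) allows.

Let $x$ be a uniformly random configuration. We first note that for every set $Z$
of gates,
\begin{equation}\label{eqn:visit}
\Pr[\,x\mbox{ visits all gates of }Z\,]\le2^{-|Z|/132}.
\end{equation}
Indeed, the coordinates of $x$ fall into independent groups, namely the chords and
the single indices on no chord. Each $x_i$ takes each value with probability at
least $1/3$, and $x_i,x_{i+1}$ are independent. So each gate is visited with
probability at most $8/9$. This event depends on at most two groups, and each group
affects at most $11$ gates. Hence $Z$ contains at least $|Z|/22$ gates whose visits
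are mutually independent. Since $(8/9)^6<1/2$, we get (\ref{eqn:visit}).

Put $\omega:=\ww(\cK)$ and fix a walk system attaining it. Apply to all walks a
linear projection of $\RR^E$ onto the space of balanced vectors. It fixes $\cK$
pointwise and preserves (W1) and (W2). So we may assume that all points of all
walks are balanced. Let $X$ be the set of configurations with $\chi_{C_x}\in\cK$.
For $x\in X$, the vector $\chi_{C_x}$ spans an extreme ray of $\cK$, whose walk we
call the walk of $x$.

\paragraph{Step 1: Removing the coordinates outside the cycle.}
For $x\in X$ and a point $p$ of its walk, regard $p|_{E\setminus C_x}$ as a partial
function on $E$. If it is defined on $T\subseteq E$, then $\chi_{C_x}$ belongs to
the face $\{z\in\cK\mid z|_T=0\}$. By (W2), there are at most $\omega$ such
restrictions to $T$. Let $\Psi$ be the set given by Lemma~\ref{lem:list}, with the
zero vector added. Then
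\begin{equation}\label{eqn:Psi}
|\Psi|\le2\,\tau_{6L}(\tau_{6L}(\omega)).
\end{equation}
For each point $p$ of the walk of $x$, fix a decomposition
\[
p=\psi+h,\qquad\psi\in\Psi,\quad\mbox{$h$ is supported on $C_x$}.
\]
For the first and the last point we take $\psi=0$. Put
$s:=132\log(8\omega|\Psi|^2)$. We will prove
\begin{equation}\label{eqn:goal}
\beta\le10\,bs .
\end{equation}
Since $\beta\le3L/2$, we may assume that $s\le L/3$ and $\beta>4s$.

For $\psi\in\Psi$, let $Z(\psi)$ be the set of gates at which $\psi$ is not
balanced. For $\psi,\psi'\in\Psi$ and a step $\sigma$ of the walk system, let
$Z(\psi,\sigma,\psi')$ be the set of gates that meet a link in the support of
$\psi+\sigma-\psi'$. By (W1), these are at most $2\omega|\Psi|^2$ sets. Call
$x\in X$ {\em typical} if each of these sets whose gates are all visited by $x$ has
fewer than $s$ gates. By (\ref{eqn:visit}), a random configuration is typical with
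probability at least $1/2-1/4=1/4$.

\paragraph{Step 2: A point in the middle of the walk.}
Let $x$ be typical. For a point $p=\psi+h$ of its walk, let $h_i$ be the value of
$h$ on the link by which the cycle enters layer $2i$, and put
$S:=\{i\in\ZZ_L\mid h_i>0\}$. If the next point is $p+\sigma=\psi'+h'$, then
$\psi+\sigma-\psi'=h'-h$ is supported on $C_x$. Hence $x$ visits all gates of
$Z(\psi,\sigma,\psi')$, and so $S$ changes in fewer than $s$ indices. Along the
walk, $S$ goes from $\emptyset$ to $\ZZ_L$. Thus there is a point with
$L/3\le|S|\le2L/3$. Fix such a point $p_x=\psi+h$, and call $(\psi,S)$ the {\em
type} of $x$.

Since $p_x$ is balanced, $h$ fails to be balanced exactly at the gates of
$Z(\psi)$. These gates must be visited by $x$, so $|Z(\psi)|<s$. Call an index $i$
{\em marked} if layer $2i$ or $2i+1$ contains a gate of $Z(\psi)$. There are fewer
than $2s$ marked indices, and they depend only on $\psi$. If $i$ is unmarked, then
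$h_i=h_{i+1}$. Thus $S$ is a union of intervals into which the marked indices cut
$\ZZ_L$, and there are at most $|\Psi|4^s$ types.

\paragraph{Step 3: Every type is rare.}
Fix a type $(\psi,S)$. Fewer than $2s$ cycle edges of $H$ leave $S$, and fewer than
$2s$ chords have a marked end. Hence some page contains a set $Y$ of at least
$(\beta-4s)/b$ chords that leave $S$ and have both ends unmarked.

For a random configuration $x$, let $Y'$ be the set of chords $ij\in Y$ such that
$x$ visits $\gamma_{ij}$. Condition on $Y'$ and on all coordinates of $x$ that are
not ends of chords in $Y'$. Then $x$ is uniform on a set $\Omega$ of $2^{|Y'|}$
configurations: for each $ij\in Y'$ it remains to decide which of the layers $2i$
and $2j$ uses $\gamma_{ij}$. We claim that
\begin{equation}\label{eqn:claim}
\mbox{at most $\omega$ members of $\Omega$ are typical of type $(\psi,S)$.}
\end{equation}

Let $E':=\bigcup_{x\in\Omega}C_x$. For $ij\in Y'$, the three gates
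$\gamma_i,\gamma_j,\gamma_{ij}$ form a cut of the graph $M\cup E'$. To see this,
go back to the ring with link set $E'$. Let $U$ consist of the vertices
$(2i,\cdot)^+$, the vertices of the layers $2i+1,\ldots,2j-1$, and the vertices
$(2j,\cdot)^-$. Only the four gates of layers $2i$ and $2j$ leave $U$. The gluing
(\ref{eqn:glue}) for $ij$ respects $U$, and turns two of these gates into
$\gamma_{ij}$. The gluing for another chord of $Y'$ also respects $U$, since that
chord does not cross $ij$. For a chord outside $Y'$, both coordinates are constant
on $\Omega$. So one of its two glued gates meets no link of $E'$, and the gluing
merely removes an isolated edge.

Choose an end $v$ of each gate $\gamma$ and write $z(\gamma):=z(v)$. Define
\[
\varphi_{ij}(z):=z(\gamma_i)+z(\gamma_j)-z(\gamma_{ij})\qquad(ij\in Y').
\]
For a perfect matching $M'\subseteq M\cup E'$, the set $M\triangle M'$ is a
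disjoint union of cycles. It contains either none or two of the three gates in the
cut, so $\varphi_{ij}(\chi_{M'\setminus M})\ge0$. Therefore
\[
F:=\{z\in\cK\mid z|_{E\setminus E'}=0,\ \varphi_{ij}(z)=0\ (ij\in Y')\}
\]
is a face of $\cK$. Every $x\in\Omega$ visits $\gamma_{ij}$ and exactly one of
$\gamma_i,\gamma_j$, so $\chi_{C_x}\in F$ for $x\in\Omega\cap X$. By (W2), the
vector $(\varphi_{ij}(p_x))_{ij\in Y'}$ takes at most $\omega$ values on the
typical members of $\Omega$.

Now let $x\in\Omega$ have type $(\psi,S)$, with $p_x=\psi+h$. As $i$ and $j$ are
unmarked, $h$ is balanced at the three gates, and
\[
\varphi_{ij}(p_x)-\varphi_{ij}(\psi)=
\begin{cases}
h_j-h_i&\mbox{if layer $2i$ uses $\gamma_{ij}$},\\
h_i-h_j&\mbox{if layer $2j$ uses $\gamma_{ij}$}.
\end{cases}
\]
Exactly one of $h_i,h_j$ is positive, and $S$ tells which. So the sign of the
left-hand side tells which layer uses $\gamma_{ij}$. Thus the vector
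$(\varphi_{ij}(p_x))_{ij\in Y'}$ determines $x$, which proves (\ref{eqn:claim}).

Each chord of $Y$ belongs to $Y'$ independently with probability $2/3$. By
(\ref{eqn:claim}), the type has probability at most
$\omega\,{\rm E}[2^{-|Y'|}]=\omega(2/3)^{|Y|}$.

\paragraph{Step 4: Counting.}
Summing over all types, we obtain
\[
1/4\le|\Psi|\,4^s\,\omega\,(2/3)^{(\beta-4s)/b}.
\]
Since $4\omega|\Psi|\le2^s$ and $8\le(3/2)^6$, this gives $\beta-4s\le6bs$, and
(\ref{eqn:goal}) follows.

Put $\theta:=2\log(4L/\beta)+2\log(80000\,b)$. By (\ref{eqn:Psi}), two applications
of (\ref{eqn:tau}), and $(\theta+1)2^{-\theta/2}\le2$, we have
\[
\log|\Psi|\le1+\theta^2\log\omega+30L(\theta+1)2^{-\theta}
\le1+\theta^2\log\omega+\frac{15\beta}{80000\,b}.
\]
Substituting this into (\ref{eqn:goal}), which reads
$\beta\le1320\,b\,(3+\log\omega+2\log|\Psi|)$, we get
\[
\beta\le1320\,b\,(2\theta^2+6)\log\omega+\beta/2 .
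\]
As $\log(4L/\beta)\ge1$, Proposition~\ref{prop:lower} follows.\qed

\section{Dynamic programming with $\deg\Det$ and linear programs}
\label{sec:program}
Here we prove Theorem~\ref{thm:program}. The point is that nesting does not help:
a single step of the program must already describe most of the matching polytope on
about $\sqrt n$ vertices. Call a polytope $\cR\subseteq\RR^{E(K_\nu)}$ {\em correct
at} a perfect matching $M$ of $K_\nu$ if
\[
\chi_M\in\cR\qquad\mbox{and}\qquad\cR-\chi_M\subseteq\cone(\PM(K_\nu)-\chi_M).
\]
The inclusion says that $\cR$ satisfies all constraints of Edmonds' description
that are tight at $\chi_M$.

\begin{Lem}\label{lem:single}
Fix $0<\varepsilon\le1/4$, let $n$ be even and sufficiently large, and put
$\nu:=2\lfloor\sqrt n/2\rfloor$. Suppose that a program as in
Theorem~{\rm\ref{thm:program}} has size $S\le2^{\varepsilon\sqrt n/10}$. Then there
is a polytope $\cR$ that is correct at a fraction at least $1-\varepsilon$ of the
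perfect matchings of $K_\nu$, and satisfies
$\min\{\ww(\cR),\xc(\cR)\}\le(nS)^{O(1)}$.
\end{Lem}
\begin{proof}
Each $f_g$ is the support function of a polytope $\cP_g$. This is a point if $f_g$
is a linear form. For a step (\ref{eqn:step}), it is
\[
\cP_g=\Bigl\{\sum_ku_kq_k\Bigm|u\in\cQ_g,\ q_k\in\cP_{g_k}\Bigr\}.
\]
In particular, $\cP_\ell=\PM(K_n)$. For each perfect matching $M$, fix a tree with
root $(\ell,\chi_M)$ as follows. If $(g,p)$ is a node and $f_g$ is a step, write
$p=\sum_ku_kq_k$ as above, and let the children be the pairs $(g_k,q_k)$ with
$u_k>0$. We have $u_k(\cP_{g_k}-q_k)\subseteq\cP_g-p$. So by induction every node
satisfies
\begin{equation}\label{eqn:node}
\cP_g-p\subseteq\cone(\PM(K_n)-\chi_M).
\end{equation}

Suppose that $g$ occurs in some tree. Let $\psi_g$ be the coordinatewise minimum of
$\cP_g$. By (\ref{eqn:node}) and the degree equations, the number
$d_g(v):=(q-\psi_g)(\delta(v))\ge0$ does not depend on $q\in\cP_g$. If $(g,p)$ is a
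node of the tree of $M$, then (\ref{eqn:node}) also shows that $p-\psi_g$ vanishes
outside $M$. Hence
\begin{equation}\label{eqn:level}
(p-\psi_g)_{vv'}=d_g(v)=d_g(v')\qquad(vv'\in M).
\end{equation}

Put $s:=\lceil4\log(2S)/\log n\rceil$. Then $(2S)^4\le n^s\le n(2S)^4$ and
$s+1\le\sqrt n$. If $d_g$ takes the same value $a_g$ on all but at most $s$
vertices, call $g$ {\em light} if $a_g=0$ and {\em heavy} if $a_g>0$. If $g$ is
neither, some union $W$ of level sets of $d_g$ has $s\le|W|\le n-s$. By
(\ref{eqn:level}), $g$ occurs in the tree of $M$ only if no edge of $M$ leaves $W$.
Then $|W|=2j$ is even, and the fraction of such $M$ is
\[
\binom{n/2}{j}\Big/\binom{n}{2j}\le\binom{n/2}{j}^{-1}
\le\Bigl(\frac{s+1}{n}\Bigr)^{s/2}\le n^{-s/4}\le\frac1{2S}.
\]
So for at least half of all $M$, every node of the tree is light or heavy. The root
is heavy and linear forms are light. Such a tree therefore has a heavy node $(g,p)$
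all of whose children are light.

By (\ref{eqn:level}), for a light or heavy node $(g,p)$ the vector $p-a_g\chi_M$ is
determined by $g$ and the partners in $M$ of at most $s$ fixed vertices. So it has
at most $n^s$ possible values for each $g$. By the pigeonhole principle, there are
a heavy $g$, a vector $z$, and a set $\cM$ containing a fraction at least
$\eta:=1/(2Sn^s)$ of all perfect matchings, with the following property. For each
$M\in\cM$, the pair $(g,z+a_g\chi_M)$ is a node of the tree of $M$ with only light
children.

For a light input $g_k$ of this step, let $D_k$ be the set of at most $n^s$ points
$q$ such that $(g_k,q)$ occurs in some tree. For any other input, let $D_k$ consist
of one point of $\cP_{g_k}$. Define
\[
\cQ':=\Bigl\{(u_{k,q})_{k\in[m],\,q\in D_k}\ge0\Bigm|
\Bigl(\sum_qu_{k,q}\Bigr)_{k\in[m]}\in\cQ_g\Bigr\},
\]
and let $\cR'$ be its image under $u\mapsto(\sum_{k,q}u_{k,q}\,q-z)/a_g$. Then
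$\cR'$ contains $\chi_M$ for all $M\in\cM$, and $z+a_g\cR'\subseteq\cP_g$. By
(\ref{eqn:node}), $\cR'$ is correct at every $M\in\cM$. If $\cQ_g=\ncNewton A$, then
$\cQ'$ is the nc-Newton polytope of $\sum_{k,q}A_kx_{k,q}$. Indeed, in the blow-up
this substitutes $\sum_qX_{k,q}t^{c_{k,q}}$ for $X_kt^{c_k}$, which has the same
effect on the degree as setting $c_k=\max_qc_{k,q}$. In this case
$\ww(\cR')\le(Sn^s)^4$ by Theorem~\ref{thm:walk}. In the other case,
$\xc(\cR')\le Sn^s$.

It remains to increase the density. Put $\kappa:=\lfloor\sqrt n\rfloor$. Choose
uniformly at random disjoint $\nu$-sets $V_1,\ldots,V_\kappa$, a perfect matching
$M_0$ of the remaining vertices, and perfect matchings $M_i$ of $V_i$. Their union
is a uniform perfect matching of $K_n$. So we can fix $V_1,\ldots,V_\kappa$ and
$M_0$ such that a fraction at least $\eta$ of the tuples $(M_1,\ldots,M_\kappa)$
give members of $\cM$. Let $\cN_i$ be the set of $i$-th entries of these tuples. The
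product of the densities of the $\cN_i$ is at least $\eta$. Since
$\log(1/\eta)\le\log n+5+\varepsilon\sqrt n/2\le\varepsilon\kappa$, some $\cN_i$ has
density at least $2^{-\varepsilon}\ge1-\varepsilon$.

Consider the edges that lie neither in $M_0$ nor inside one of
$V_1,\ldots,V_\kappa$. Their coordinates are nonnegative on $\cR'$, because they
vanish at a member of $\cM$. Setting them to zero thus defines a face of $\cR'$. Let
$\cR$ be the projection of this face to the edges inside $V_i$. Every constraint of
Edmonds' description for $V_i$ is the restriction of a constraint for $K_n$. Hence
$\cR$ is correct at all members of $\cN_i$. Neither $\ww$ nor $\xc$ has increased.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:program}]
By Lemma~\ref{lem:single}, it suffices to prove the following for some constant
$\varepsilon\le1/4$. If $\cR$ is correct at a fraction at least $1-\varepsilon$ of
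the perfect matchings of $K_\nu$, then both $\ww(\cR)$ and $\xc(\cR)$ are
$2^{\Omega(\nu)}$.

For $\ww(\cR)$, take the graph $G(H)$ obtained from an expander in
Section~\ref{subsec:expander}, padded to $\nu$ vertices, and embed it into $K_\nu$
by a random bijection. Let $M$ be its matching of gates and padding edges, and let
$M_x$ be obtained from $M$ by switching along the cycle of $x$. Each of these is a
uniform perfect matching. With probability at least $1-\varepsilon-2\varepsilon>0$,
the polytope $\cR$ is correct at $M$ and at $M_x$ for at least half of all $x$. Fix
such an embedding. Then $\chi_M$ is a vertex of $\cR$. Take the face of
$\cone(\cR-\chi_M)$ on which the coordinates outside the embedded graph vanish, and
project it to the links. The resulting cone satisfies the assumption of
Proposition~\ref{prop:lower}. Hence $\ww(\cR)\ge2^{\Omega(\nu)}$.

For $\xc(\cR)$, let $\cR^*$ be the intersection of $\nu$ copies of $\cR$, obtained
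by independent random permutations of the vertices. It satisfies the degree
equations. Edmonds' description has at most $2^\nu$ inequalities, and each is tight
at some perfect matching. So each is valid for a given copy with probability at
least $1-\varepsilon$, and $\Pr[\cR^*\not\subseteq\PM(K_\nu)]\le(2\varepsilon)^\nu$.
For each perfect matching $M$ we obtain
\[
\Pr[\,\chi_M\in\cR^*\subseteq\PM(K_\nu)\,]
\ge(1-\varepsilon)^\nu-(2\varepsilon)^\nu\ge(1-\varepsilon)^\nu/2 .
\]
Take $K:=\lceil2\nu^2(1-\varepsilon)^{-\nu}\rceil$ independent samples of $\cR^*$,
and keep those contained in $\PM(K_\nu)$. A given matching is missed with
probability at most $e^{-\nu^2}$, and there are at most $\nu^\nu$ matchings. So with
positive probability the convex hull of the kept samples is $\PM(K_\nu)$. Therefore
\[
\xc(\PM(K_\nu))\le K\,(\nu\xc(\cR)+1).
\]
For a sufficiently small constant $\varepsilon$, Theorem~\ref{thm:Rothvoss} gives
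$\xc(\cR)\ge2^{\Omega(\nu)}$.
\end{proof}

The closure properties of $\xc$ used above also hold for the size of semidefinite
lifts. If Theorem~\ref{thm:Rothvoss} is replaced by the exponential semidefinite
lower bound of the recent preprint~\cite{OpenAI}, the same proof allows steps in
which $\cQ_g$ is given by a semidefinite lift.

Three questions are left open. We do not know whether $\sqrt n$ can be replaced by
$n$ in Theorem~\ref{thm:program}. Our bounds do not cover intersections of nc-Newton
polytopes with affine subspaces. Nor do they cover reductions that preserve only the
existence of a perfect matching in each subgraph, and not its weight.

\section*{Appendix: Proof of Lemma~\ref{lem:list}}
We follow the halving argument of \cite{AHHM}, with a many-valued form of order
shattering~\cite{ARS} as the potential. Let $\cG$ be a nonempty finite family of
partial functions on a linearly ordered set of coordinates. Let $\cG'$ be obtained
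by forgetting the first coordinate. Let $\cG_y\subseteq\cG'$ come from the members
that are defined at the first coordinate and have value $y$ there. We consider only
those $y$ for which $\cG_y$ is nonempty.

Define a set $\Sh(\cG)$ of sequences of positive integers recursively. If there is
no coordinate, it consists of the empty sequence. Otherwise, $(1,\rho)\in\Sh(\cG)$
if $\rho\in\Sh(\cG')$, and for $j\ge2$, $(j,\rho)\in\Sh(\cG)$ if
$\rho\in\Sh(\cG_y)$ for at least $j$ values $y$. By induction, $\Sh$ is monotone
under inclusion. So a sequence $\rho$ lying in exactly $j\ge1$ of the sets
$\Sh(\cG_y)$ gives the members $(1,\rho),\ldots,(j,\rho)$ of $\Sh(\cG)$. Thus
\[
|\Sh(\cG)|\ge|\Sh(\cG')|\qquad\mbox{and}\qquad|\Sh(\cG)|\ge\sum_y|\Sh(\cG_y)| .
\]
If $\rho\in\Sh(\cG)$ and $T=\{i\mid\rho_i\ge2\}$, then the members of $\cG$ defined
on $T$ have at least $\prod_i\rho_i$ distinct restrictions to $T$. This again
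follows by induction on the number of coordinates. Hence $|\Sh(\cH)|\le\tau_q(D)$.

We now encode a member $\phi$ of $\cH$ and construct an extension $\psi$ of it.
Start with $\cG=\cH$, and process the coordinates $i=1,\ldots,q$ in order. At
coordinate $i$, rank the values $y$ by decreasing $|\Sh(\cG_y)|$, breaking ties by
the order of $\RR$.
\begin{itemize}
\item If $\phi(i)$ is defined and has rank $j\ge2$, record $j$, put
$\psi_i:=\phi(i)$, and replace $\cG$ by $\cG_{\phi(i)}$.
\item Otherwise record $1$, let $\psi_i$ be the value of rank $1$ (or $0$ if there
is no value), and replace $\cG$ by $\cG'$.
\end{itemize}
The remaining part of $\phi$ always belongs to $\cG$. The vector $\psi$ extends
$\phi$, and it is determined by $\cH$ and the recorded sequence. When $j$ is
recorded, $|\Sh(\cG)|$ is divided by at least $j$, and its final value is $1$. So
the product of the recorded numbers is at most $\tau_q(D)$, and at most
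$\tau_q(\tau_q(D))$ vectors $\psi$ arise.\qed

\end{document}
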